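# Credit Assignment Must Be Iterated: The Round Complexity of Outcome-Supervised Process Reward Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A process reward model (PRM) should find the first wrong step of a reasoning trajectory. Learning one from final answers is circular: assigning blame requires a verifier, and fitting a verifier requires assigned blame. Pooling methods from Multiple Instance Learning (MIL) try to break the circle with one joint objective. We determine how many rounds of retraining are needed in the worst case, allowing arbitrary objectives, exact optimization and many parallel runs.

Let trajectories have $N$ steps and let the verifier class have VC dimension $d$. If flawed reasoning can reach the right answer with any fixed positive probability, then every learner with a constant number of rounds needs $e^{\Omega(N)}$ samples. A new algorithm with $O(\log N)$ rounds needs only $O(d\log N)$ samples, and $\Theta(\log N)$ rounds are necessary and sufficient for polynomial sample complexity. If flawed reasoning always fails, the sample complexity with $k$ rounds is $dN^{1/k}$ up to logarithmic factors, for large $d$.

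## 1 Introduction

PRMs are commonly evaluated by whether they locate the first error in a solution (Lightman et al., 2024; Zheng et al., 2025). Step labels are costly, so one would like to learn this from final answers. There are two main approaches.

- ***Rollout labeling*** completes each prefix many times and labels it by its success rate (Wang et al., 2024). It requires a large amount of extra generation.
- ***Pooled objectives*** combine the step scores of a trajectory and fit the result to its outcome. They require no extra generation.

T. Jia et al. (2026) identify the obstacle to the second approach as a chicken-and-egg dependence between credit assignment and reward modeling. They cast the problem as MIL and prove that one objective, built on Softmax-Weighted-Sum (SWS) pooling, is minimized by the true step labels. Their theorem concerns the population loss and assumes that every flawed trajectory fails. They leave open what happens for large bags, and for *lucky* trajectories, which contain an error but end correctly.

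We ask whether any objective can resolve this dependence with a reasonable amount of data and, if none can, how often credit must be reassigned. A learner in our model repeatedly chooses an objective and receives its exact minimizer. The resource we count is the number of sequential rounds. We make three contributions.

- **A barrier for all objectives.** With lucky answers, $k$ rounds require $\exp(\Omega(N/C^k))$ samples, where $C$ depends only on the success rates. This holds even when half of the trajectories succeed.
- **An algorithm with the optimal order of rounds.** After $O(\log N)$ rounds, outcomes match step labels in sample complexity up to a factor $O(\log N)$, with no rollouts.
- **The full tradeoff without luck.** Under the assumptions of T. Jia et al., $k$ rounds cost a factor $N^{1/k}$ in samples, up to logarithms. Every pooled objective therefore loses a factor of about $N$.

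| Supervision | Rounds | Trajectories needed |
|---|---|---|
| Step labels | $1$ | $O(d\log N)$ |
| Outcomes, no luck | $k$ | $\widetilde\Theta(dN^{1/k})$ |
| Outcomes, with luck | constant | $e^{\Theta(N)}$, already for constant $d$ |
| Outcomes, with luck | $c\log N$ | $\exp(N^{\Omega(1)})$ |
| Outcomes, with luck | $C\log N$ | $O(d\log N)$ |

*Table 1: Worst-case sample complexity for fixed accuracy and success rates. The first row is standard.*

## 2 Preliminaries

### 2.1 Multiple Instance Learning

In MIL the learner sees bags of at most $N$ instances. Under the *standard assumption*, a bag is positive exactly when one of its instances is. The *$M$-assumption* of T. Jia et al. (2026) says that, for every set $S$ of negative instances,
$$\mathbb P(\text{the bag meets }S\text{ and is positive})\le M\,\mathbb P(\text{the bag meets }S\text{ and is negative}).$$

### 2.2 Process Reward Model

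A trajectory $\tau=\langle q,s_1,\dots,s_N\rangle$ consists of a prompt and $N\ge2$ steps, and $\tau_{:t}$ is its prefix with $t$ steps. Its outcome is $Y=1$ (*success*) if the final answer is right, and $Y=0$ (*failure*) otherwise.

A *verifier* $h$ maps prefixes to $\{0,1\}$, where $1$ flags an error. Its *flag time* $T_h(\tau)$ is the first $t$ with $h(\tau_{:t})=1$, or $N+1$ if there is none. The true verifier $h^*$ lies in a class $\mathcal H$ of VC dimension at most $d$, and we write $T^*=T_{h^*}$.

From $n$ independent pairs $(\tau_i,Y_i)$, the learner must produce a predictor $\widehat T$ with small error
$$\operatorname{err}(\widehat T)=\mathbb P\big(\widehat T(\tau)\ne T^*(\tau)\big).$$
In the theorems and proofs, $c$ and $C$ denote positive universal constants.

## 3 Analysis

### 3.1 Credit Assignment as a Sequence of Training Runs

**Definition 3.1 (Rounds).** An *objective* is any function $L$, with values in $\mathbb R\cup\{+\infty\}$, of the labels that a verifier gives to the $nN$ training prefixes. A *training run* returns a minimizer of $L$ over $\mathcal H$.

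A *$(k,Q)$-learner* accesses $\mathcal H$ only through $k$ rounds of at most $Q$ training runs each. Its objectives may depend arbitrarily on the sample, on random coins and on all verifiers returned in earlier rounds. It may evaluate returned verifiers anywhere, and it may output any predictor.

Our upper bounds hold however ties are broken. In our lower bounds, $\mathcal H$ is finite and ties follow a fixed ordering of it.

Minimizing a pooled loss is the case $k=Q=1$. Binary verifiers are a special case of real-valued ones, so the lower bounds cover max, average and SWS pooling. A temperature sweep followed by selection or ensembling still has $k=1$. Alternately relabeling and refitting $k$ times uses $k$ rounds. Objectives need not be sums over trajectories.

### 3.2 Why One Objective Is Not Enough

The following is the intuition behind the lower bounds.

On a failed trajectory, a loss must prefer a flag at step $t$ to one at step $t+1$, since otherwise a late verifier goes unpunished. These preferences accumulate over $N$ steps. A very early false alarm on about a $1/N$ fraction of the data can therefore pay for being one step late everywhere else.

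Luck makes this much worse. The true verifier now flags some successes. A verifier that waits until failure is evident flags none, so it can afford some blind early flags. With the right mixture of late and blind flags, its flag time has *the same joint law with the outcome* as the true one.

The two verifiers can be told apart by comparing them on the same trajectory. But a learner can build that comparison into an objective only after an earlier round has produced one of them.

### 3.3 Theoretical Analysis

**Assumption 3.1 (Errors lower the success rate).** There are known constants $0\le\eta<\gamma<1$ such that, for every $t\le N$, almost surely
$$\mathbb P(Y=1\mid\tau_{:t})\ge\gamma\ \text{ on }\{T^*>t\},\qquad \mathbb P(Y=1\mid\tau_{:t})\le\eta\ \text{ on }\{T^*=t\}.$$

Nothing is assumed about prefixes after the first error, so $\eta$ covers both guessing and self-correction. An *instance* is a class together with a distribution satisfying the assumption. We write
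$$\theta=\frac{\gamma+\eta}2,\qquad \Delta=\frac{\gamma-\eta}2,\qquad \kappa=\frac{\eta(1-\gamma)}{\gamma(1-\eta)}<1.$$

For bags of prefixes, the standard assumption gives $\eta=0$. The $M$-assumption is then equivalent to Assumption 3.1 with $\gamma=1/(1+M)$. In one direction, apply it to sets of correct prefixes of equal length. In the other, condition on the first prefix that lies in $S$.

**Theorem 3.1 (Few rounds need exponentially many samples).** *Let $\eta>0$. For every $(k,Q)$-learner that uses*
$$n\le\frac1{300}\exp\!\Big(\frac N4\Big(\frac\kappa4\Big)^k\Big)$$
*samples, there is an instance with $\mathbb P(Y=1)=\gamma$ and $d\le(C/\kappa)^{k+1}\log(2Q)$ on which its error exceeds $(1-\gamma)/4$ with probability at least $1/4$.*

**Theorem 3.2 (Logarithmically many rounds suffice).** *Let $\varepsilon,\delta\in(0,1)$. Algorithm 1 below uses $O(\Delta^{-2}\log(N/\varepsilon)\log(2/\varepsilon))$ rounds of one run each. On every instance, its error is at most $\varepsilon$ with probability at least $1-\delta$, provided*
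$$n\ge\frac{C\gamma}{\Delta^2\varepsilon}\Big(d\log\frac N{\Delta\varepsilon}+\log\frac1\delta\Big).$$

**Corollary 3.3 (Round complexity).** *Fix $0<\eta<\gamma<1$, $\varepsilon\le(1-\gamma)/4$ and $\delta<1/4$. The least number of rounds that allows sample complexity polynomial in $d$ and $N$ is $\Theta(\log N)$. This holds for every $1\le Q\le\frac12\exp(N^{1/4})$.*

*Proof.* Sufficiency is Theorem 3.2. For necessity, take $C\ge4$ in Theorem 3.1 and suppose $(C/\kappa)^{k+1}\le N^{1/4}$. Then classes with $d\le\sqrt N$ require more than $\frac1{300}\exp(N^{3/4}/4)$ samples. ∎

**Theorem 3.4 (Tradeoff without luck).** *Let $\eta=0$, $\gamma\le1/2$, $\varepsilon\le1/8$ and $1\le k\le\log_2N$.*

*(a) Algorithm 2 below is a $(k,1)$-learner whose error is at most $\varepsilon$ with probability at least $1-\delta$, provided*
$$n\ge\frac{CN^{1/k}\log N}{\gamma\varepsilon}\Big(d\log\frac N{\gamma\varepsilon}+\log\frac1\delta\Big).$$

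*(b) Let $d\ge CkN^{1/k}\log^2(NQ)$. For every $(k,Q)$-learner that uses*
$$n\le \frac{c\,dN^{1/k}}{k\gamma\varepsilon}$$
*samples, there is an instance satisfying the standard assumption on which its error exceeds $\varepsilon$ with probability at least $1/4$.*

In terms of the $M$-assumption, the $k$-round sample complexity is thus $\widetilde\Theta(MdN^{1/k}/\varepsilon)$.

With step labels, one run that fits them suffices. The same is true with rollouts, because $O(\Delta^{-2}\log(nN/\delta))$ completions per prefix recover every $T^*(\tau_i)$. The need for many rounds is the cost of doing without both.

## 4 Method

Algorithm 1 keeps a credit distribution $\pi_i$ on $\{1,\dots,N+1\}$ for each training trajectory. It scores a flag at $s$ against a flag at $t$ by
$$\varphi_i(s,t)=(\theta-Y_i)\operatorname{sgn}(t-s).$$
The earlier flag wins on a failure and the later flag wins on a success. The distance between them plays no role, so preferences do not accumulate along the trajectory.

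**Algorithm 1 (Iterated credit assignment).** Let each $\bar\pi_i$ be uniform, and let $J=\lceil\log_2(8/\varepsilon)\rceil$. For phases $j=0,\dots,J-1$, with $e_j=2^{-j}$, do the following.

1. Set $\pi_i=(1-e_j/2)\bar\pi_i+(e_j/2)\,\mathrm{Uniform}$.
2. Repeat for $\lceil384\Delta^{-2}\log(6(N+1)/e_j)\rceil$ rounds:
   - *Reward modeling.* Let $u_i(s)=\sum_t\pi_i(t)\varphi_i(s,t)$. Train $h$ to maximize $\sum_iu_i(T_h(\tau_i))$, and put $t_i=T_h(\tau_i)$.
   - *Credit assignment.* Multiply $\pi_i(s)$ by $\exp(\Delta g_i(s)/24)$ and normalize, where
   $$g_i(s)=\varphi_i(s,t_i)-u_i(s)-\tfrac\Delta4\mathbf 1\{s\ne t_i\}.$$
3. Let $\bar\pi_i$ be the empirical distribution of $t_i$ over this phase.

Output the lower median of the flag times of the verifiers from the last phase.

Without luck, a simpler rule is nearly optimal for every $k$. Say that $h$ *marks* the steps $t$ with $T_h(\tau)\le t\le N$.

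**Algorithm 2 (Logarithmic credit).** For $j=1,\dots,k$, train $h_j$ to maximize
$$\sum_i\log\big(1+\#\{\text{steps of }\tau_i\text{ marked by }h\text{ but by none of }h_1,\dots,h_{j-1}\}\big),$$
subject to marking no step of a successful training trajectory. Output $\widehat T=\min_jT_{h_j}$.

## 5 Conclusion

Final answers contain enough information to locate first errors with a sample size logarithmic in the trajectory length, even when wrong reasoning is sometimes rewarded. In the worst case, however, no single objective extracts this information efficiently. With lucky answers, credit assignment and reward modeling must alternate $\Theta(\log N)$ times. Without them, stopping after $k$ rounds costs a factor of about $N^{1/k}$ in data.

## Limitations

The lower bounds use constructed classes and concern learners that treat the class as a black box. They do not exclude a good single objective for a particular architecture, or objectives that inspect a verifier away from the training prefixes. They apply to the minimizer of the SWS loss, but not directly to stop-gradient training, which changes its weights at every update.

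The upper bounds assume realizability, known $\gamma$ and $\eta$, and exact optimization. Corollary 3.3 is tight in $N$, and we have not determined the best dependence on $\gamma$, $\eta$ and $\varepsilon$. We report no experiments.

## Appendix A: Related Work

### A.1 Multiple Instance Learning

Sabato and Tishby (2012) show that predicting *bag* labels costs only a logarithmic factor in the bag size. Blum and Kalai (1998) learn instance labels when instances are independent. Doran and Ray (2016) do so under a coverage condition close to the $M$-assumption. Our target is the exact first error of a trajectory whose prefixes are dependent.

Alternating relabeling and refitting is a classical MIL heuristic (Andrews et al., 2002), and retraining provably helps in certain models of label noise (Das et al., 2024). To our knowledge, it was not known to be necessary for MIL. The constraint in Algorithm 2 follows the positive-unlabeled principle of Liu et al. (2002).

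### A.2 Process Reward Models

The closest work is T. Jia et al. (2026), whose population-level theorem is compatible with our finite-sample lower bounds. Balcan et al. (2026) study verifier learning with first-error feedback. Li (2026) proves that full instance labels allow the optimal PAC rate for every bag size.

Z. Jia et al. (2025) compare outcome and process supervision for additive rewards. Ren and Xie (2026) prove an exponential lower bound for all-success rewards, on instances where successes are exponentially rare. Our hard instances have a constant success rate, and the same data become sufficient once enough rounds are allowed.

### A.3 Techniques

Hiding a target behind successive levels of random hypotheses follows lower bounds for parallel boosting (Karbasi and Larsen, 2023; Lyu et al., 2024). Their oracle only has to return a weak hypothesis, whereas ours must exactly minimize an arbitrary objective. Haghtalab et al. (2025) obtain a tradeoff shaped like Theorem 3.4 for rounds of *sampling* in multi-distribution learning.

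Lemma B.4 is a form of reverse hypercontractivity (Mossel et al., 2013). The idea of deriving such an inequality from a spectral gap by restricting to slowly varying functions comes from Bobkov and Ledoux (1997).

Algorithm 1 draws on pairwise tests over disagreement sets (Devroye and Lugosi, 2001), probabilistic bisection (Horstein, 1963), and the solution of monotone problems through linear optimization oracles (Juditsky and Nemirovski, 2016).

## Appendix B: Proof of Theorems

### B.1 Formulations and Hard Instances

We make the usual measurability assumptions. We write $\mathbb P_n$ for the empirical measure and $\operatorname{dist}$ for Hamming distance. Besides Sauer's lemma and Hoeffding's inequality, we use three standard facts.

**(F1)** Suppose a family of events induces at most $\Pi$ patterns on any $2n$ points. With probability at least $1-\delta$, every event $A$ in it satisfies
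$$\big|\sqrt{\mathbb P_n(A)}-\sqrt{\mathbb P(A)}\big|\le2\sqrt{\log(8\Pi/\delta)/n}.$$
This follows from the two relative deviation bounds in Boucheron et al. (2005, Theorem 5.1).

**(F2)** If $X$ has $U$ independent coordinates and $\mathbb P(X\in B)\ge e^{-b}$, then $\mathbb P(\operatorname{dist}(X,B)>\sqrt{2Ub})\le e^{-b}$ (McDiarmid, 1989).

**(F3)** A binomial variable with mean at most $m/6$ is at least $m$ with probability at most $2^{-m}$.

For a random variable $V$ with finitely many values, its *$\beta$-quantile* is the least $v$ with $\mathbb P(V\le v)\ge\beta$. It satisfies $\mathbb P(V<v)<\beta$.

Both lower bounds fix a learner and then draw a random instance of the following form.

**Trajectories.** Each prompt $q$ has a hidden time $T(q)$ and independent fair *pad bits* $\omega_{q,1},\dots,\omega_{q,N}$. To generate a trajectory, draw an error indicator $I$ with $\mathbb P(I=1)=(1-\gamma)/(1-\eta)$. If $I=0$, set $Y=1$. If $I=1$, set $Y=1$ with probability $\eta$. Thus
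$$\mathbb P(Y=1)=\gamma,\qquad\mathbb P(I=1\mid Y=1)=\kappa,\qquad\mathbb P(I=1\mid Y=0)=1.$$
The steps are the bits $s_t=\sigma_t\oplus\omega_{q,t}$, where
$$\sigma_t=0\ \ (t<T(q)),\qquad\sigma_{T(q)}=I,\qquad\sigma_t=1-Y\ \ (t>T(q)).$$
The true verifier flags from step $T(q)$ onward exactly when $s_{T(q)}\oplus\omega_{q,T(q)}=1$.

The conditional success probability is $\gamma$ before $T(q)$. It is $\eta$ at $T(q)$ if $I=1$, and it is $1$ from $T(q)$ onward if $I=0$. So Assumption 3.1 holds whenever every $T(q)$ lies in $\{1,\dots,N\}$. We then call the instance *valid*.

**Decoys.** Every other verifier has one of two behaviors on each prompt.

- It is *late at $z$*, for some $z>T(q)$, if it flags from step $z$ onward exactly when $s_z\oplus\omega_{q,z}=1$. This happens exactly on failures.
- It is *blind at $z$* if its flag time is $z$ whatever the steps are. The choice $z=N+1$ means that it never flags.

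Prompts may be partitioned into *topics*. An *override* imposes a blind behavior on one prompt or on one whole topic. There is at most one override per prompt and per topic, and prompt overrides take precedence.

The class is $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_{k+1}$, where $\mathcal H_{k+1}=\{h^*\}$. For $j\le k$, level $\mathcal H_j$ consists of a list of *decoys* and all their modifications within an override budget. Ties are broken first by level, then by decoy number, then by a fixed ordering of override lists.

**Lemma B.1 (Dimension).** *A class obtained from $K$ verifiers by at most $r\ge1$ overrides has VC dimension $O(r+\log K)$.*

*Proof.* Fix $D\ge r$ prefixes. On a prompt or topic containing $D'\ge1$ of them, blind behaviors induce at most $D'+1\le2D'$ patterns. So at most $4D$ overrides need to be distinguished, and the class induces at most $K(4eD/r)^r$ patterns. This is less than $2^D$ once $D\ge C(r+\log K)$. ∎

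**Information.** Each prompt contains a uniform *nonce* from a set of size $100(n+1)^2$. Draw one test pair in addition to the sample, and let $\mathcal D$ be the event that all drawn nonces are distinct. Then $\mathbb P(\mathcal D)\ge0.99$, also conditionally on the outcomes.

Apart from the pads, the instance is described by random variables $\Theta_1,\dots,\Theta_{k+1}$. The variables $\Theta_1,\dots,\Theta_j$ specify the behaviors of the level-$j$ decoys on all prompts. Let $\mathcal G_j$ be generated by:

- the learner's coins, the sample and the test pair;
- the variables $\Theta_1,\dots,\Theta_j$;
- the pad bits read by late behaviors at levels at most $j$.

Every verifier in $\mathcal H_j$, as a function on all prefixes, is determined by $\mathcal G_j$.

**Lemma B.2 (Hiding).** *On $\mathcal D$, the conditional law of $\Theta_{j+1},\dots,\Theta_{k+1}$ and the error indicators given $\mathcal G_j$ equals their conditional law given only $\Theta_1,\dots,\Theta_j$, the prompts and the outcomes.*

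*Proof.* Condition on all the $\Theta$'s, prompts, indicators and outcomes. No pad is used twice, so the observed steps are independent fair bits.

A revealed pad bit $\omega_{q,z}$ has $z>T(q)$, and its position is determined by $\Theta_1,\dots,\Theta_j$. For a drawn prompt it equals $s_z\oplus(1-Y)$. For any other prompt it is an independent fair bit. Hence the joint law of the steps and revealed bits does not depend on the remaining variables. ∎

**Lemma B.3 (One level per round).** *Let $\delta_0=1/(100kQ)$. Let $\mathcal E$ be an event of probability at least $0.99$ on which the instance is valid. Suppose that:*

1. *for every $j\le k$ and every $\mathcal G_{j-1}$-measurable objective $L$,*
$$\mathbb P\Big(\mathcal D,\ \mathcal E,\ \min_{\mathcal H_j}L>\min_{\mathcal H_{j+1}\cup\dots\cup\mathcal H_{k+1}}L\Big)\le\delta_0;$$
2. *given $\Theta_1,\dots,\Theta_k$, no $T(q)$ takes any value with probability above $1/2$.*

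*Then on some valid instance the learner's error exceeds $\mathbb P(Y=0)/4$ with probability at least $1/4$.*

*Proof.* Consider a restricted execution in which the runs of round $j$ minimize only over $\mathcal H_1\cup\dots\cup\mathcal H_j$. By induction, its round-$j$ objectives are $\mathcal G_{j-1}$-measurable and its output is $\mathcal G_k$-measurable. By condition 1, the tie rule and a union bound over $kQ$ runs, the probability that $\mathcal D$ and $\mathcal E$ hold but the real execution differs is at most $0.01$.

Let $V\in[0,1]$ be the probability that the restricted output misses $T(q)$ on a fresh failed trajectory, given the instance, sample and coins. Lemma B.2 and condition 2 give $\mathbb EV\ge0.99/2$. Therefore $\mathbb P(V>1/4)\ge0.32$.

Now discard $\mathcal D^c$, $\mathcal E^c$ and the event that the executions differ. With probability at least $0.29$, the instance is valid and the real error exceeds $\mathbb P(Y=0)/4$. Averaging over instances finishes the proof. ∎

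### B.2 Mathematical Properties of Noisy Copies

Let $(W_i,X_i)$, $i\le n$, be independent pairs of discrete random variables. Suppose there are $0<p<1/5$ and probability measures $\alpha_i$ such that
$$\mathbb P(X_i\in\cdot\mid W_i)\ge5p\,\alpha_i(\cdot).\tag{1}$$
The next two lemmas have no dependence on $n$. This is what allows a small class to defeat an exponentially large sample.

**Lemma B.4 (Reverse inequality).** *Let $F>0$ satisfy $F(x)\ge(1-p)F(x')$ whenever $\operatorname{dist}(x,x')=1$. Then*
$$\mathbb E\big[\mathbb E[F(X)\mid W]^{-p}\big]\cdot\mathbb E\big[F(X)^p\big]\le1.$$

*Proof.* **One coordinate.** Rescale so that $1-p\le F\le1$. Put $G=\mathbb E[F\mid W]$, $m=\mathbb EF$ and $v=\operatorname{Var}F$.

Write the conditional law of $X$ as $5p\alpha+(1-5p)P'(\cdot\mid W)$. Let $v'$ be the variance of $F$ under the average of $P'(\cdot\mid W)$. Then $\operatorname{Var}G\le(1-5p)^2v'$ and $v\ge(1-5p)v'$, so $\operatorname{Var}G\le(1-5p)v$.

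Second-order Taylor expansion about $m\le1$ gives
$$\mathbb EF^p\le m^p\Big(1-\frac{p(1-p)}2v\Big),\qquad \mathbb EG^{-p}\le m^{-p}\Big(1+\frac{p(1+p)(1-5p)}{2(1-p)^3}v\Big).$$
Since $(1+p)(1-5p)\le(1+p)(1-p)^5\le(1-p)^4$, the product is at most $1$.

**Induction.** Write $X=(X_1,X')$ and $W=(W_1,W')$, and set
$$G(x,w')=\mathbb E[F(x,X')\mid W'=w'],\qquad A(x)=\mathbb E\,F(x,X')^p.$$
Apply the one-coordinate case to $G(\cdot,w')$, and then Cauchy–Schwarz:
$$\mathbb E_{W_1}\big[\mathbb E[F\mid W_1,w']^{-p}\big]\le\frac1{\mathbb E\,G(X_1,w')^p}\le\frac{\mathbb E[A(X_1)^2G(X_1,w')^{-p}]}{(\mathbb EA(X_1))^2}.$$
The induction hypothesis gives $\mathbb E\,G(x,W')^{-p}\le1/A(x)$. Averaging the display over $W'$ therefore yields the bound $1/\mathbb EA(X_1)=1/\mathbb EF^p$. ∎

**Lemma B.5 (Hitting a rare set).** *Let $\mathbb P(X\in B)\ge e^{-b}$ with $b\ge1$. Draw $W$, and then $\lceil e^{3b/p}\rceil$ conditionally independent copies of $X$ given $W$. With probability at least $1-2e^{-b}$, some copy is within distance $\lceil3b/p^2\rceil$ of $B$.*

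*Proof.* Apply Lemma B.4 to $F=(1-p)^{\operatorname{dist}(\cdot,B)}$, for which $\mathbb EF^p\ge e^{-b}$. By Markov's inequality, $\mathbb E[F\mid W]\ge e^{-2b/p}$ with probability at least $1-e^{-b}$.

For such $W$, each copy is within the stated distance with probability at least $e^{-2b/p}-e^{-3b/p}\ge e^{-2b/p}/2$. All copies miss with probability at most $\exp(-e^{b/p}/2)\le e^{-b}$. ∎

### B.3 Proof of Theorem 3.1

**Step 1. Hidden times.** The prompts are the nonces, and there are no topics. Let $\lambda_j=\frac12(\kappa/4)^{k+1-j}$ for $j\le k+1$. Let $\nu_j(w)\propto e^{-\lambda_jw}$ be the geometric law on $\{0,1,\dots\}$. For each prompt, draw independent variables $W_j\sim\nu_j$ and put
$$Z_0=N,\qquad Z_j=Z_{j-1}-W_j,\qquad T=Z_{k+1}-1.$$
Every $Z_j$ exceeds $T$. For $j\le k$, let $R_j=1+\sum_{i>j}W_i$, and let $\mu_j$ be the law of $Z_{j-1}-T=W_j+R_j$. We claim that
$$(1-\kappa/2)\,\mu_j(w)\le\nu_j(w)\quad\text{for all }w\ge0.\tag{2}$$

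Indeed, $\mu_j(w)\le\nu_j(w)\,\mathbb Ee^{\lambda_jR_j}$. For $i>j$,
$$\big(\mathbb Ee^{\lambda_jW_i}\big)^{-1}=\frac{1-e^{-(\lambda_i-\lambda_j)}}{1-e^{-\lambda_i}}\ge1-\frac{\lambda_j}{\lambda_i},$$
because $(1-e^{-x})/x$ is decreasing. Hence
$$\big(\mathbb Ee^{\lambda_jR_j}\big)^{-1}\ge1-\lambda_j-\sum_{i\ge1}(\kappa/4)^i\ge1-\frac\kappa8-\frac\kappa3\ge1-\frac\kappa2,$$
which proves (2).

Let $\mathcal E$ be the event that $T(q)\ge1$ for all $q$. By (2), each prompt violates this with probability at most $2e^{-\lambda_1N}$. Since $1\le n\le e^{\lambda_1N/2}/300$,
$$\mathbb P(\mathcal E^c)\le200(n+1)^2e^{-\lambda_1N}\le0.01.$$

**Step 2. Decoys.** Given the hidden times, a level-$j$ decoy chooses its behavior independently on each prompt. It is late at $Z_j$ with probability
$$a_j(W_j)=(1-\kappa)\frac{\mu_j(W_j)}{\nu_j(W_j)}\le\frac{1-\kappa}{1-\kappa/2}\le1-\frac\kappa2.\tag{3}$$
Otherwise it is blind at $Z_{j-1}-\widetilde W$, with a fresh $\widetilde W\sim\mu_j$.

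A nominal time below $1$ is implemented as step $1$. Even then, a late behavior reads a step after $T$. We work with nominal times and compose every objective with this clipping, so objectives still take finitely many values.

Put $p=\kappa/10$, $K_{k+1}=1$ and $r_{k+1}=0$. For $j=k,\dots,1$, define
$$b_j=\log\frac{3kK_{j+1}}{\delta_0},\qquad K_j=\lceil e^{3b_j/p}\rceil,\qquad r_j=r_{j+1}+\lceil3b_j/p^2\rceil.$$
Level $j$ has $K_j$ conditionally independent decoys, each with up to $r_j$ prompt overrides. The variable $\Theta_j$ consists of all $W_j(q)$ and, for $j\le k$, the choices of these decoys.

We have $b_k=\log(300k^2Q)$ and $b_{j-1}=b_k+\log K_j\le(41/\kappa)b_j$. Lemma B.1 therefore bounds the VC dimension by $(C/\kappa)^{k+1}\log(2Q)$.

**Step 3. Decoys have the law of the truth.** Work on $\mathcal D$ and condition on $\mathcal G_{j-1}$. Every verifier here keeps flagging once it starts. An objective is thus a function of the *flag vector* $(T_h(\tau_i))_{i\le n}$.

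By Lemma B.2, the nominal flag vector of $h^*$ has independent coordinates, distributed as follows.

- On a failure, the coordinate is $Z_{j-1}-w$ with probability $\mu_j(w)$.
- On a success, it is $Z_{j-1}-w$ with probability $\kappa\mu_j(w)$, and $N+1$ with probability $1-\kappa$.

Call this product law $P_j$.

By (3), a level-$j$ decoy is late at $Z_{j-1}-w$ with probability $\nu_j(w)a_j(w)=(1-\kappa)\mu_j(w)$. It is therefore blind with total probability $\kappa$, and blind at $Z_{j-1}-w$ with probability $\kappa\mu_j(w)$. Both behaviors flag failures, and only the blind one flags successes. So its flag vector also has law $P_j$.

For $i>j$, the same argument shows that a level-$i$ decoy has the same law as the truth given $\mathcal G_{i-1}$. By the tower property, it too has law $P_j$ given $\mathcal G_{j-1}$.

**Step 4. Level $j$ beats all deeper levels.** Fix a $\mathcal G_{j-1}$-measurable objective $L$, and put
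$$\widetilde L(x)=\min\{L(x'):\operatorname{dist}(x,x')\le r_{j+1}\}.$$
Let $v$ be the $e^{-b_j}$-quantile of $\widetilde L$ under $P_j$, and let $B=\{\widetilde L\le v\}$.

The deeper decoys and $h^*$ number at most $kK_{j+1}$. By Step 3, all of their flag vectors satisfy $\widetilde L\ge v$, except with probability $kK_{j+1}e^{-b_j}$. When they do and $\mathcal E$ holds, every verifier at a deeper level has $L\ge v$.

By (3), given the $W_j(q_i)$, each coordinate of a level-$j$ decoy is a fresh blind draw with probability at least $\kappa/2=5p$. So (1) holds. By Lemma B.5, except with probability $2e^{-b_j}$, some level-$j$ decoy is within distance $r_j-r_{j+1}$ of $B$.

That decoy is within distance $r_j$ of a vector with $L\le v$. The training prompts are distinct, so at most $r_j$ overrides realize this vector.

The total exceptional probability is at most $(kK_{j+1}+2)e^{-b_j}\le\delta_0$, which is condition 1 of Lemma B.3. Condition 2 holds because $T=Z_k-W_{k+1}-1$ and the largest atom of $\nu_{k+1}$ is $1-e^{-1/2}<1/2$. Since $\mathbb P(Y=0)=1-\gamma$, the theorem follows. ∎

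**Remark (Tightness for constant $k$).** One run suffices with $e^{O(N)}$ samples, for fixed $d$, $\Delta$, $\varepsilon$ and $\delta$. Use the bounded loss $(\theta-Y)\sum_{t<T_h}(\Delta/4)^t$. If $h$ and $h^*$ first disagree at step $t$, that step contributes at least $\Delta(\Delta/4)^t$ to the conditional excess loss. All later steps together cancel at most half of this. The excess risk is thus at least $\frac\Delta2(\Delta/4)^N\operatorname{err}(T_h)$, and uniform convergence gives the claim.

### B.4 Proof of Theorem 3.2

Let $A_h=\{T_h<T^*\}$ and $A_h'=\{T_h>T^*\}$, and let $\widehat{\operatorname{err}}(h)=\mathbb P_n(A_h\cup A'_h)$. Put
$$\xi=\frac{d\log(2enN/d)+\log(80/\delta)}n.$$

**Lemma B.6 (The truth wins every comparison).** *With probability at least $1-\delta/2$, every $h\in\mathcal H$ satisfies*
$$\sqrt{\mathbb P_n(A_h,Y=1)}\ge\sqrt{\gamma\,\mathbb P_n(A_h)}-4\sqrt\xi,\tag{4}$$
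$$\operatorname{err}(T_h)\le2\,\widehat{\operatorname{err}}(h)+8\xi,\tag{5}$$
$$\frac1n\sum_i\varphi_i\big(T^*(\tau_i),T_h(\tau_i)\big)\ge\frac\Delta2\big(\widehat{\operatorname{err}}(h)-\varepsilon_0\big),\qquad\text{where }\varepsilon_0=\frac{144\gamma\xi}{\Delta^2}.\tag{6}$$

*Proof.* The events $\{T_h=t<T^*\}$ and $\{T^*=t<T_h\}$ are determined by $\tau_{:t}$. Summing Assumption 3.1 over $t$ gives
$$\mathbb P(A_h,Y=1)\ge\gamma\,\mathbb P(A_h),\qquad\mathbb P(A_h',Y=1)\le\eta\,\mathbb P(A'_h).$$

Apply (F1) to the events $A_h$ and $A_h'$, their union, and their intersections with $\{Y=1\}$. By Sauer's lemma, these induce at most $5(2enN/d)^d$ patterns on $2n$ trajectories. We obtain (4), (5) and
$$\sqrt{\mathbb P_n(A'_h,Y=1)}\le\sqrt{\eta\,\mathbb P_n(A'_h)}+4\sqrt\xi.$$

Now square, using $8\sqrt{\gamma\xi x}\le\Delta x/2+32\gamma\xi/\Delta$ and $\gamma\ge2\Delta$. This yields
$$\mathbb P_n(A_h,Y=1)\ge\Big(\theta+\frac\Delta2\Big)\mathbb P_n(A_h)-\frac{32\gamma\xi}\Delta,$$
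$$\mathbb P_n(A'_h,Y=1)\le\Big(\theta-\frac\Delta2\Big)\mathbb P_n(A'_h)+\frac{40\gamma\xi}\Delta.$$
The left side of (6) equals $\mathbb P_n[(Y-\theta)\mathbf 1_{A_h}+(\theta-Y)\mathbf 1_{A'_h}]$, so (6) follows. ∎

Write $t_i^*=T^*(\tau_i)$, and define the potential $\Phi=-\frac1n\sum_i\log\pi_i(t^*_i)\ge0$.

**Lemma B.7 (Progress in one round).** *If (6) holds, a round that returns $h$ lowers $\Phi$ by at least $\frac{\Delta^2}{96}(\widehat{\operatorname{err}}(h)-2\varepsilon_0)$.*

*Proof.* Let $a_i=1-\pi_i(t_i)$, and let $\bar a$ be the average of the $a_i$. Antisymmetry of $\varphi_i$ gives $\mathbb E_{\pi_i}u_i=0$ and $\mathbb E_{s\sim\pi_i}\varphi_i(s,t_i)=-u_i(t_i)$. Hence
$$g_i(t_i^*)-\mathbb E_{\pi_i}g_i=\varphi_i(t_i^*,t_i)+\big[u_i(t_i)-u_i(t_i^*)\big]-\tfrac\Delta4\mathbf 1\{t_i\ne t_i^*\}+\tfrac\Delta4a_i.$$
The bracket has nonnegative average, because $h$ is a maximizer and $h^*\in\mathcal H$. By (6), the average of the left side is at least
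$$\tfrac\Delta4\big(\widehat{\operatorname{err}}(h)-2\varepsilon_0+\bar a\big).$$

Next, $|g_i|\le17/8$ and $|g_i(t_i)|=|u_i(t_i)|\le a_i$, so $\mathbb E_{\pi_i}g_i^2\le6a_i$. Let $\lambda=\Delta/24$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\log\mathbb E_{\pi_i}e^{\lambda g_i}\le\lambda\,\mathbb E_{\pi_i}g_i+6\lambda^2a_i.$$

The decrease of $\Phi$ is the average of $\lambda g_i(t_i^*)-\log\mathbb E_{\pi_i}e^{\lambda g_i}$. Since $6\lambda^2=\lambda\Delta/4$, the terms in $\bar a$ cancel and the claim follows. ∎

*Proof of Theorem 3.2.* Work on the event of Lemma B.6. The sample size ensures $\varepsilon_0\le\varepsilon/64$, so $\varepsilon_0\le e_j/8$ for all $j<J$. We show by induction that phase $j$ starts with
$$\frac1n\sum_i\big(1-\bar\pi_i(t_i^*)\big)\le e_j.\tag{7}$$
This is trivial for $j=0$.

Assume (7). The function $x\mapsto-\log\big((1-e_j/2)x+e_j/(2N+2)\big)$ is convex on $[0,1]$. It is at most $e_j$ at $x=1$, and it equals $\log((2N+2)/e_j)$ at $x=0$. So the phase starts with $\Phi\le e_j\log(6(N+1)/e_j)$.

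Sum Lemma B.7 over the phase and use $\Phi\ge0$. The average of $\widehat{\operatorname{err}}(h)$ over the phase is then at most $2\varepsilon_0+e_j/4\le e_{j+1}$. This is (7) for $j+1$.

In the last phase, the average empirical error is at most $e_J\le\varepsilon/8$. Whenever the median is wrong, at least half of that phase's verifiers are wrong. By (5), the output has error at most $2(\varepsilon/4+8\xi)\le\varepsilon$. Adding the phase lengths gives the stated number of rounds. ∎

### B.5 Proof of Theorem 3.4

**Part (a).** Since $\eta=0$, the verifier $h^*$ satisfies the constraint almost surely. Work on the event of Lemma B.6. Each $h_j$ has $\mathbb P_n(A_{h_j},Y=1)=0$, so (4) gives $\mathbb P_n(A_{h_j})\le16\xi/\gamma$.

Let $D_j(\tau)$ count the steps marked by $h^*$ but by none of $h_1,\dots,h_j$. Then $N\ge D_0\ge\dots\ge D_k$.

In round $j$, the verifier $h^*$ would newly mark $D_{j-1}$ steps. The verifier $h_j$ newly marks $D_{j-1}-D_j$ steps outside $A_{h_j}$, and at most $N$ steps on $A_{h_j}$. Its optimality gives
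$$\mathbb P_n\Big[\mathbf 1_{A_{h_j}^c}\log\frac{1+D_{j-1}}{1+D_{j-1}-D_j}\Big]\le\frac{16\xi}\gamma\log(N+1).\tag{8}$$

The logarithm in (8) is at least $D_j/(1+D_{j-1})$. Consider a trajectory that lies outside every $A_{h_j}$ and on which $\widehat T$ is wrong. It has $D_k\ge1$, so the AM–GM inequality gives
$$\sum_{j=1}^k\frac{D_j}{1+D_{j-1}}\ge\frac12\sum_{j=1}^k\frac{D_j}{D_{j-1}}\ge\frac k2N^{-1/k}.$$
Summing (8) over $j$ and adding the mass of the sets $A_{h_j}$, we obtain
$$\mathbb P_n(\widehat T\ne T^*)\le\frac{16\xi}\gamma\big(k+2N^{1/k}\log(N+1)\big).$$

The error events of minima of $k$ flag times induce at most $(2enN/d)^{kd}$ patterns. By (F1), with probability at least $1-\delta/2$,
$$\operatorname{err}(\widehat T)\le2\,\mathbb P_n(\widehat T\ne T^*)+8k\xi.$$
On both events the error is at most $CN^{1/k}(\log N)\,\xi/\gamma$, which is at most $\varepsilon$ for the stated $n$. ∎

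The same proof applies to unordered bags under the standard assumption and the $M$-assumption. Let $h$ mark the instances it labels positive, and let $A_h$ be the event that it marks a negative instance. The result then bounds the probability of mislabeling any instance of a bag.

**Part (b).**

**Step 1. Hidden times.** Set
$$\ell=\lfloor(N/2)^{1/k}\rfloor\ge N^{1/k}/4,\qquad b=\Big\lceil\log\frac{k+1}{\delta_0}\Big\rceil,\qquad U=\ell^2b.$$
Identify the steps $1,\dots,2\ell^k$, in lexicographic order, with the digit strings in $\{0,\dots,\ell-1\}^k\times\{0,1\}$. There are $U$ topics. All prompts of topic $u$ share a hidden time $T_u$, and the $T_u$ are independent uniform digit strings.

With probability $8\varepsilon$, the prompt is a uniform topic with a uniform nonce, and the trajectory is generated as in Section B.1. Otherwise it is a fixed successful trajectory, with no topic or nonce, that no verifier flags. Every such instance is valid and satisfies the standard assumption. Also $\mathbb P(Y=0)=8\varepsilon(1-\gamma)\ge4\varepsilon$.

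**Step 2. Decoys.** Define $x_u^{(j)}$ from $T_u$ by keeping the first $j-1$ digits, adding $1$ modulo $\ell$ to digit $j$, and drawing the remaining digits afresh.

Say that $u$ *wraps* at level $j$ if digit $j$ of $T_u$ is $\ell-1$. If $u$ does not wrap, then $x_u^{(j)}>T_u$. The single level-$j$ decoy is late at $x_u^{(j)}$ on such topics, and it never flags on wrapping topics. The variable $\Theta_j$ consists of the $j$th digits of all $T_u$ and, for $j\le k$, the fresh digits of $x^{(j)}$.

Let $r_j=6\ell b(k+1-j)$. Level $j$ allows $r_j$ topic overrides and $mr_j$ prompt overrides. By Lemma B.1, the VC dimension is at most $C_1k\ell bm$ for a universal constant $C_1$. We take $m=\lfloor d/(C_1k\ell b)\rfloor$.

The assumed lower bound on $d$ gives $m\ge\log_2(200U)$. The assumed upper bound on $n$ gives $8\varepsilon\gamma n/U\le m/6$.

Let $\mathcal E$ be the event that each topic has at most $m$ training successes and each level has at most $2\ell b$ wrapping topics. By (F3) and Hoeffding's inequality,
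$$\mathbb P(\mathcal E^c)\le U2^{-m}+ke^{-2b}\le0.01.$$

**Step 3. Level $j$ beats all deeper levels.** Work on $\mathcal D$, condition on $\mathcal G_{j-1}$, and fix a $\mathcal G_{j-1}$-measurable objective $L$. By Lemma B.2, the vectors $x^{(j)},\dots,x^{(k)}$ and $(T_u)_u$ all have the same product law: the first $j-1$ digits are fixed and the rest are uniform.

For a vector $x=(x_u)$, let $\Lambda(x)$ be the labeling of the sample that flags the failures of topic $u$ at $x_u$ and flags no success. Let $\widetilde L(x)$ be the least value of $L$ obtainable from $\Lambda(x)$ with at most $r_{j+1}+2\ell b$ topic overrides and $mr_{j+1}$ prompt overrides. Let $v$ be the $e^{-b}$-quantile of $\widetilde L$ under the common law, and let $B=\{\widetilde L\le v\}$.

On $\mathcal E$, each verifier at a level $i$ with $j<i\le k$ has $L\ge\widetilde L(x^{(i)})$, because the extra $2\ell b$ overrides account for its wrapping topics. Likewise $L(h^*)\ge\widetilde L((T_u)_u)$. So on $\mathcal E$, outside an event of probability $ke^{-b}$, all deeper verifiers have $L\ge v$.

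By (F2), except with probability $e^{-b}$, the vector $x^{(j)}$ is within distance $\sqrt{2Ub}\le2\ell b$ of some $x\in B$. On $\mathcal E$, we then modify the level-$j$ decoy in three stages.

1. On each of the at most $4\ell b$ topics that wrap or have $x_u\ne x^{(j)}_u$, make it blind at $x_u$.
2. Override the at most $4\ell bm$ successful training prompts in these topics so that they are never flagged. The labeling is now $\Lambda(x)$.
3. Apply the overrides that attain $\widetilde L(x)$, discarding earlier overrides inside the topics and prompts that they cover.

This uses at most $r_j$ topic overrides and $mr_j$ prompt overrides, so $\min_{\mathcal H_j}L\le v$.

The total exceptional probability is at most $(k+1)e^{-b}\le\delta_0$, which is condition 1 of Lemma B.3. Condition 2 holds because the last digit of $T_u$ is a fair bit given $\Theta_1,\dots,\Theta_k$. Since $\mathbb P(Y=0)/4\ge\varepsilon$, the proof is complete. ∎
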